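\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\Sy}{\mathcal S}
\newcommand{\cx}{\preceq}
\newcommand{\su}{\mathrm{sup}}
\newcommand{\un}{\mathrm{unsup}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{When Parallel Learning Needs a Teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels are the costly part of a data-set, so it is natural to ask when a neural network can do without them. The multitasking Hebbian network learns $K$ diluted archetypes at once from $M$ noisy examples of each, and it has been stated that, at low storage, its supervised and unsupervised versions have the same thermodynamics. We determine how far this statement holds for the equilibrium states, when the examples keep the blank entries of their archetypes. There is a sharp boundary in each of three regimes.

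At fixed $K$ and fixed quality of the (noisy) examples, and for $M$ large, the two networks agree at all temperatures if and only if $M$ is odd. At fixed data-set entropy $\rho$, we compute the $M\to\infty$ limit of their largest free-energy gap over all temperatures, dilutions and numbers of archetypes; it vanishes if and only if $\rho\le\rho_*\approx1.891$. As $K\to\infty$, they agree for every data-set and temperature if and only if the dilution is at least $2/3$. The second result rests on a sharp inequality in the convex order, which lets us treat each archetype separately, whatever field the others produce.
\end{abstract}

\section{Introduction}

A machine that has to learn several concepts from examples may or may not be told which example belongs to which concept. In associative networks the value of this information can be measured. The Hopfield model \cite{Hop,AGS} stores definite patterns by Hebb's rule. If only noisy examples of unknown archetypes are available, the rule can be applied to every example, or a teacher can first average the examples class by class \cite{Concept,Sup}. These are the \emph{unsupervised} and the \emph{supervised} protocol. When the patterns have blank entries, the network retrieves several of them at the same time \cite{Multi,Isopi,BA}. Agliari, Alessandrelli, Barra and Ricci-Tersenghi \cite{AABR} joined the two ideas in a theory of parallel learning. One of their main conclusions (their Theorem 1) is that at low storage the two protocols have the same statistical pressure and the same magnetizations, for all values of the control parameters.

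Their derivation gives a common value to the overlaps with the $M$ examples of an archetype. The unsupervised model is indeed symmetric under permutations of these examples, but the symmetry can break. For undiluted patterns, the competition between single examples and symmetric mixtures goes back to Fontanari and Theumann \cite{FT,Fon} and was revisited in \cite{Concept}. Non-symmetric solutions have recently been studied for a pseudo-inverse rule \cite{Ben}, and mixtures of the two protocols at high storage in \cite{Semi}. These works compare states of a prescribed form, in which one archetype is retrieved. Mixtures of independent patterns were classified in \cite{AGS}, where the parity of their size already plays a role, and were constructed rigorously in \cite{Gay}. We know of no published result that decides when the symmetric state is the global optimum of a multitasking network. The difficulty there is that many archetypes are retrieved together, and each feels a field from the others that is not known explicitly.

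In this paper we bound the gap between the two protocols without any ansatz, and we give examples showing that the bounds are sharp. The statement of \cite{AABR} fails at low temperature for every even $M$, while it is exactly true for all large odd $M$ at fixed $K$ and fixed quality (Theorem~\ref{th:parity}). In the limit of many faint examples we find the largest possible gap, and the entropy up to which it vanishes (Theorems~\ref{th:gap} and~\ref{th:rho}). For many archetypes we find the dilution beyond which no data-set produces a gap (Theorem~\ref{th:dil}). All these results concern global minima of the free energy, for the data-set of the main text of \cite{AABR}.

Section~\ref{sec:model} defines the two networks and reduces their comparison to a question of symmetry. Section~\ref{sec:results} presents the three regimes, and Section~\ref{sec:concl} collects conclusions and open questions. Appendix~\ref{app:cx} proves the convex-order inequality, Appendix~\ref{app:aux} gives two auxiliary estimates, and Appendix~\ref{app:proofs} contains the remaining proofs.

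\section{The teacher in multitasking Hebbian neural networks}\label{sec:model}

\subsection{A brief look at the two training protocols}

Throughout, $K\ge1$, $M\ge2$, the dilution is $d\in[0,1)$, the quality is $r\in(0,1)$ and the inverse temperature is $\beta>0$. The letter $\epsilon$, with any index, is a uniform sign. The letter $Z$ is a standard Gaussian, with density $\phi$, and $C$ is a universal constant that may change from line to line. We set
\[
p=1-d,\qquad s=\sqrt{1-r^2},\qquad \rho=\frac{1-r^2}{Mr^2},\qquad R=s^2+Mr^2=Mr^2(1+\rho)\ge1 .
\]
As in \cite{Sup,AABR}, $\rho$ is called the \emph{data-set entropy}.

\begin{definition}
For $i\le N$, $\mu\le K$ and $a\le M$, the entries of the archetypes and of the examples are
\[
\xi_i^\mu=b_i^\mu\epsilon_i^\mu,\qquad \eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}.
\]
Here $b_i^\mu\in\{0,1\}$ has mean $p$, $\chi_i^{\mu,a}\in\{-1,1\}$ has mean $r$, and all the variables $b,\epsilon,\chi$ are independent.
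\end{definition}

\begin{definition}
For $\sigma\in\{-1,1\}^N$, the cost functions of \cite{AABR} are
\[
\mathcal H^{\su}=-\frac1{2NpR}\sum_{\mu}\Big(\frac1{\sqrt M}\sum_{i,a}\eta_i^{\mu,a}\sigma_i\Big)^2,\qquad
\mathcal H^{\un}=-\frac1{2NpR}\sum_{\mu,a}\Big(\sum_{i}\eta_i^{\mu,a}\sigma_i\Big)^2 .
\]
The quenched pressure of either network is $\A_N=N^{-1}\E\ln\sum_\sigma e^{-\beta\mathcal H}$.
\end{definition}

\subsection{From the partition function to a question of symmetry}

Let $\eta\in\R^{KM}$ be the data seen by one neuron. We drop the index $i$ and write $b_\mu$ for $b^\mu$. For $w\in\R^{KM}$, with blocks $w_\mu\in\R^M$, put
\[
F(w)=\E\,\ell(w\cdot\eta)-\frac\lambda2|w|^2,\qquad \ell(x)=\ln(2\cosh x),\qquad \lambda=\frac{pR}\beta .
\]
Let $\Sy$ be the subspace of vectors that are constant on each block. It has an orthonormal basis $(e_\mu)$ with $e_\mu\cdot\eta=S_\mu/\sqrt M$, where $S_\mu=\sum_a\eta^{\mu,a}$. We always write
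\[
w=n+v,\qquad n=\sum_\mu n_\mu e_\mu\in\Sy,\qquad v\perp\Sy .
\]

\begin{proposition}\label{pr:var}
Let $\A^{\su}=\max_{\Sy}F$ and $\A^{\un}=\max_{\R^{KM}}F$. If $KM\le N$, then for either network
\[
0\le\A_N-\A\le C(1+\beta)\sqrt{KM/N}.
\]
\end{proposition}

This is the usual low-storage formula, known for independent patterns from \cite{Koch,ST}. A short proof is given in Appendix~\ref{app:var}. It allows us to work with $F$ from now on, also when $K$ or $M$ grows with $N$ and $KM=o(N)$. The maximizers of $F$ are the \emph{equilibrium states}, and their Mattis magnetizations are $\E[\xi^\mu\tanh(w\cdot\eta)]$.

\begin{definition}
The \emph{free-energy gap} is $\Delta=(\A^{\un}-\A^{\su})/\beta\ge0$. The teacher is \emph{superfluous} if every maximizer of $F$ on $\R^{KM}$ lies in $\Sy$. The teacher \emph{matters} if $\Delta>0$.
\end{definition}

In the first case the two networks have the same equilibrium states, hence the same pressure and magnetizations. In the second they have no equilibrium state in common.

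\begin{remark}
Putting $w_{\mu,a}=\beta\bar n_\mu/(pMr)$ in $F$ gives the expression derived in \cite{AABR} for both protocols (with the factor $1/2$ in the quadratic term that appears in the proof given there). By symmetry, its stationary points are also stationary on $\R^{KM}$. The question is whether they are optimal there.
\end{remark}

We record some elementary facts. A direct computation gives
\begin{equation}\label{eq:var}
\E(w\cdot\eta)^2=pR|w|^2-pMr^2|v|^2 .
\end{equation}
At a maximizer, $\lambda|w|^2=\E[(w\cdot\eta)\tanh(w\cdot\eta)]$, and so
\begin{equation}\label{eq:radius}
|w|\le\beta/\sqrt{pR}.
\end{equation}
Let $\En=\max(\E|w\cdot\eta|)^2/(2pR)\le1/2$, where the maximum runs over unit vectors of $\Sy$ or of $\R^{KM}$, according to the protocol. We have $|x|\le\ell(x)\le|x|+\ln2$, and the substitution $w\to\beta w$ shows that $\A$ is convex in $\beta$. Therefore
\begin{equation}\label{eq:zeroT}
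\beta\En\le\A(\beta)\le\beta\En+\ln2,\qquad \A(\beta')-\A(\beta)\le(\beta'-\beta)\En\quad(\beta'\ge\beta).
\end{equation}
Finally, the examples of an archetype are exchangeable, so $\E[v\cdot\eta\mid b,S]=0$. Since $\ell''\le1$, this gives $F(w)-F(n)\le\frac12(ps^2-\lambda)|v|^2$. Hence the teacher is always superfluous for $\beta<1+1/\rho$, and our results are about lower temperatures.

\section{The role of the teacher: the picture at equilibrium}\label{sec:results}

\subsection{Fixed quality: the parity of the data-set}

We begin with the big-data regime, in which $r$ and $K$ are fixed and $M$ is large.

\begin{theorem}\label{th:parity}
Let $r\in(0,1)$, $K\ge1$ and $d\in[0,1)$.
\begin{itemize}
\item[(a)] If $M$ is even, the teacher matters for all sufficiently large $\beta$.
\item[(b)] If $M\ge3$ is odd and $\sqrt M\ge56\,Kr^{-4}\ln M$, the teacher is superfluous for every $\beta$.
\end{itemize}
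\end{theorem}

\begin{proof}[Proof of (a)]
Let the unit vector $n\in\Sy$ attain $\En^{\su}$, and let $v\cdot\eta=(\eta^{1,1}-\eta^{1,2})/\sqrt2$. Apply Jensen's inequality given $S$ on the event $S\ne0$. This yields, for $\delta>0$,
\[
\E|(n+\delta v)\cdot\eta|\ge\E|n\cdot\eta|+\delta\,\E\big[|v\cdot\eta|\,1_{S=0}\big].
\]
The last expectation is positive because $M$ is even. Since $|n+\delta v|=1+O(\delta^2)$, we get $\En^{\un}>\En^{\su}$, and \eqref{eq:zeroT} concludes the proof.
\end{proof}

For odd $M$ the examples of one archetype cannot cancel. However, the fields of different archetypes can cancel, or nearly so, and the unsupervised network might profit by breaking such ties with single examples. To prove (b) we show that a perturbation inside $\Sy$ always gains more. The delicate ties are those in which all the sums $S_\mu$ are small. For these we use that an odd multiple of a tie is again a tie, and a far more probable one. The details are in Appendix~\ref{app:parity}; the constant $56$ is not optimized.

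\subsection{Fixed entropy: the largest possible gap}

We now turn to the regime in which $\rho$ is the relevant parameter. Put
\[
t=\rho^{-1/2},\qquad X=Z+t\epsilon,\qquad \gamma=\E|X|,\qquad c_\rho=\frac{\rho}{2(1+\rho)}=\frac{s^2}{2R}.
\]
For large $M$, the variable $X$ describes the normalized sum of the examples at a non-blank entry, whereas a single example is just a sign. As $\rho$ grows, $\gamma$ decreases from $\infty$ to $\sqrt{2/\pi}$. Thus there is a unique $\rho_*$ with
\[
\E|Z+\rho_*^{-1/2}|=1,\qquad\text{numerically }\rho_*\approx1.891 .
\]
For one undiluted archetype, $\rho_*$ is where the ground-state energies of a single example and of the symmetric mixture cross. That comparison is elementary. What has to be proved is that no other combination of examples, no dilution and no number of archetypes can make the teacher matter at a lower entropy.

Write $Y\cx Y'$ if $\E\psi(Y)\le\E\psi(Y')$ for all convex $\psi$. The following inequality is our main tool.

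\begin{proposition}\label{pr:cx}
Let $t\ge0$ and $\kappa=\min(1,\gamma)$. For $\alpha\ge0$, $u\in\R^m$ and independent $X,\epsilon_1,\dots,\epsilon_m$,
\begin{equation}\label{eq:cx}
\alpha X+\sum_{j}u_j\epsilon_j\ \cx\ \sqrt{\alpha^2+|u|^2/\kappa^2}\;X .
\end{equation}
The constant $\kappa$ cannot be increased.
\end{proposition}

For $t=0$ this is the classical comparison of signs with Gaussians; see \cite{Zhang} for a recent sharp extension to sub-Gaussian variables. For $t>0$ the law of $X$ is not stable, so one cannot replace the signs by copies of $X$ and add them up. The proof is in Appendix~\ref{app:cx}. The convex order survives the addition of any independent field, so \eqref{eq:cx} can be applied to one archetype at a time.

Let $B$ be binomial with parameters $(K,p)$, and put $\Omega=(\E\sqrt B)^2/(Kp)\le1$.

\begin{theorem}\label{th:gap}
For all $\beta,d,K,M,r$,
\begin{equation}\label{eq:gap}
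c_\rho\Big(\frac{1-d^{2K}}{1+d}-\Omega\gamma^2\Big)-\frac{\ln2}\beta-CM^{-1/4}\ \le\ \Delta\ \le\ c_\rho\,\Omega\,(1-\gamma^2)_++CM^{-1/4}.
\end{equation}
In particular, at fixed $\rho$,
\[
\lim_{M\to\infty}\ \sup_{\beta,d,K}\Delta=\frac{\rho}{2(1+\rho)}\,(1-\gamma^2)_+ ,
\]
which is zero if and only if $\rho\le\rho_*$.
\end{theorem}

The lower bound comes from the hierarchical state of \cite{Multi}, built on one example of each archetype: the network memorizes $K$ examples in parallel. The ratio between $(1-d^{2K})/(1+d)$ and $\Omega$ equals $1$ for $K=1$. For every $K$, it tends to $1$ as $d\to0$, and also as $d\to1$, where both quantities are $Kp+O(p^2)$. So for $\rho>\rho_*$ the leading terms in \eqref{eq:gap} match at both ends of the dilution range. Below $\rho_*$ the error term can be removed altogether.

\begin{theorem}\label{th:rho}
Fix $\rho>0$ and let $r^2=1/(1+M\rho)$.
\begin{itemize}
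\item[(a)] If $\rho\le\rho_*$, then for every $(\beta,d,K)$ the teacher is superfluous for all large $M$.
\item[(b)] If $\rho>\rho_*$, then for every $K$, and every $d$ close enough to $0$ or to $1$, the teacher matters for all large $\beta$ and $M$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:gap}. By Theorem~\ref{th:parity}(a), the size of $M$ needed in (a) cannot be uniform in $\beta$.

\subsection{Many archetypes: the critical dilution}

Finally we fix the data-set parameters and let $K$ grow. By Proposition~\ref{pr:var}, this covers the regime $K\sim\ln N$ of \cite{AABR}.

\begin{theorem}\label{th:dil}
Let $d\in[0,1)$.
\begin{itemize}
\item[(a)] If $d\ge2/3$, then $\Delta\le C/\sqrt{Kp}$ for all $\beta,K,M,r$. Moreover, for every $(\beta,M,r)$ the teacher is superfluous for all large $K$.
\item[(b)] If $d<2/3$, there is $L=L(d)$ such that $\liminf_{K\to\infty}\Delta>0$ whenever $\beta,\rho,M\ge L$.
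\end{itemize}
\end{theorem}

At $d=2/3$ the kurtosis $1/p$ of an entry crosses the Gaussian value. For the stability of symmetric mixtures in the storing network, see \cite{Isopi,BA}. Our proof, in Appendix~\ref{app:dil}, compares characteristic functions, as Haagerup did for the Khintchine inequality \cite{Haa}; the method was applied to variables with an atom at zero in \cite{HT}.

\begin{remark}
The agreement in (a) does not mean that learning succeeds. The proof shows that each block $w_\mu$ tends to zero as $K\to\infty$, and that the limiting pressure does not depend on $M$ or $r$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Low storage alone does not make the teacher superfluous in a multitasking Hebbian network. At equilibrium, it does so in each of three limits: a large odd number of examples of fixed quality; many examples with entropy at most $\rho_*$; and many archetypes with dilution at least $2/3$. None of the conditions on parity, entropy or dilution can be weakened without restricting the other parameters. In the second limit we have also found the exact worst case of the gap.

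Some questions remain open. We do not know whether the size required in Theorem~\ref{th:parity}(b) must grow with $K$. For a given $K\ge2$ and an intermediate dilution, we have shown only that the entropy threshold is at least $\rho_*$. We have not treated examples whose blank entries move. Nor have we treated metastable states, which may retrieve an archetype even where the equilibrium state does not.

\appendix

\section{A sharp inequality in the convex order}\label{app:cx}

We use the following standard facts \cite{SS}. For centered variables, $Y\cx Y'$ holds if and only if $\E(Y-c)_+\le\E(Y'-c)_+$ for all $c$. The order is preserved under independent sums and under multiplication by an independent variable. If $Y$ is centered and $0\le c\le c'$, then $cY\cx c'Y$.

\begin{lemma}\label{le:L1}
If $X_\mu$ are independent copies of $X$, then $\E|\sum_\mu x_\mu X_\mu|\le\gamma|x|$ for every real vector $x$. Also $\gamma\le\gamma_0(1+t^2/2)$, where $\gamma_0=\sqrt{2/\pi}$.
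\end{lemma}

\begin{proof}
The function $g(y)=\E|Z+y|$ is even, with $g(0)=\gamma_0$ and $g''=2\phi\le\gamma_0$. This gives the second claim. Since $g''$ decreases on $(0,\infty)$, so does $g'(y)/y$, and hence $g(\sqrt y)$ is concave. For $|x|=1$ the sum has the law of $Z+t\sum x_\mu\epsilon_\mu$, and Jensen's inequality gives $\E g(t\sum x_\mu\epsilon_\mu)\le g(t)=\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cx}]
By scaling and induction on $m$, it is enough to prove that
\begin{equation}\label{eq:two}
\alpha X+\kappa u\epsilon'\cx X\qquad\text{for }\alpha,u\ge0,\quad\alpha^2+u^2=1 .
\end{equation}
The case $u=0$ is trivial. The case $\alpha=0$ holds because $\E[X\mid\operatorname{sign}X]=\gamma\operatorname{sign}X$. So let $0<\alpha<1$, and put
\[
q=\frac{1-\alpha}u,\qquad\text{so that}\qquad u=\frac{2q}{1+q^2},\quad\alpha=\frac{1-q^2}{1+q^2}.
\]
The function $D(c)=\E(X-c)_+-\E(\alpha X+\kappa u\epsilon'-c)_+$ is even, and we must show that $D(c)\ge0$ for $c\ge0$. We have $D(0)\ge0$: by the case $\alpha=0$ we may replace $\kappa\epsilon'$ by an independent copy of $X$, and then Lemma~\ref{le:L1} applies.

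\medskip\noindent\emph{Case 1: $tq\ge\kappa-\gamma_0$.}
Split off a Gaussian of variance $\alpha^2$ from both sides of \eqref{eq:two}. Then $D(c)=\E D_0(c-\alpha Z)$, where
\[
D_0(y)=\E(t\epsilon+uZ-y)_+-\E(\alpha t\epsilon+\kappa u\epsilon'-y)_+
\]
is even. The variable in the second term takes the values $\pm y_1,\pm y_2$, where $y_1=|\alpha t-\kappa u|$ and $y_2=\alpha t+\kappa u$.

For $y\ge y_1$, the second term equals $\frac14(y_2-y)_+$. Restricting to $\{\epsilon=1,Z>0\}$ shows that the first term is at least $\frac14(t+\gamma_0u-y)_+$. The hypothesis of this case says exactly that $t+\gamma_0u\ge y_2$. Hence $D_0\ge0$ on $[y_1,\infty)$. On $(0,y_1)$ we have $D_0'(y)=\frac12-\P(t\epsilon+uZ>y)\ge0$.

It follows that there is $y_0\ge0$ with $D_0\le0$ on $[0,y_0)$ and $D_0\ge0$ on $[y_0,\infty)$. As in the variation-diminishing argument of \cite{Karlin},
\[
e^{c^2/2\alpha^2}D(c)=\frac2\alpha\int_0^\infty D_0(y)\,\phi\Big(\frac y\alpha\Big)\cosh\Big(\frac{cy}{\alpha^2}\Big)dy\ \ge\ \cosh\Big(\frac{cy_0}{\alpha^2}\Big)D(0)\ \ge\ 0 .
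\]

\medskip\noindent\emph{Case 2: $tq<\kappa-\gamma_0$.}
By Lemma~\ref{le:L1}, $t>0$ and $q<\gamma_0t/2<0.4\,t$. Hence $q^2<0.4\,tq<0.4(1-\gamma_0)<1/9$. Thus
\begin{equation}\label{eq:small}
q<1/3,\qquad t>2.5\,q,\qquad\alpha>4/5 .
\end{equation}
Since $\kappa\le1$, it suffices to prove \eqref{eq:two} with $1$ in place of $\kappa$, and we redefine $D$ accordingly. Put $\Psi(c)=\E(Z-c)_+$ and $\Lambda(c)=\E(\alpha Z+u\epsilon'-c)_+-\Psi(c)$. The function $\Lambda$ is even. We claim that, for all $u\in(0,1)$,
\begin{equation}\label{eq:Lambda}
\Lambda(c)\le0\quad\text{if }|c|\ge1,\qquad\qquad\Lambda(c)\le\frac{\phi(0)u^4}{12\alpha^3}\quad\text{for all }c .
\end{equation}
Write $(\alpha,u)=(\cos\theta,\sin\theta)$, $x=c/\alpha$, $y=u/\alpha$ and $k(z)=\phi(x+z)+\phi(x-z)$. Then $\Lambda=0$ at $\theta=0$, and
\[
\partial_\theta\Lambda=\E\big[(\alpha\epsilon'-uZ)1_{\alpha Z+u\epsilon'>c}\big]=\frac\alpha2\int_0^y\big(k(z)-k(y)\big)\,dz .
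\]
Since $k(z)=2\phi(x)e^{-z^2/2}\cosh(xz)$, the sign of $k'(z)$ is that of $x\tanh(xz)-z$. For $c\ge1$ this function is concave in $z\ge0$ and vanishes at $0$. At $z=y$ it is at least $(\tanh(u/\alpha^2)-u)/\alpha$, which is nonnegative because $\artanh u\le u/(1-u^2)$. So $k$ increases on $[0,y]$, and the first claim follows. For any $c$ we have $k'(0)=0$ and $k''\ge-2\phi(0)$, so $k(z)-k(y)\le\phi(0)(y^2-z^2)$ on $[0,y]$. This gives $\partial_u\Lambda=\alpha^{-1}\partial_\theta\Lambda\le\phi(0)u^3/(3\alpha^3)$. Integrating in $u$ proves the second claim.

Now $\partial_z\E\Psi(c-z\epsilon)=\frac12\P(|Z-c|\le z)$ for $z\ge0$. Therefore
\begin{equation}\label{eq:gainloss}
D(c)=\frac12\int_{\alpha t}^t\P(|Z-c|\le z)\,dz-\E\Lambda(c-\alpha t\epsilon).
\end{equation}
If $c\ge1+\alpha t$, then $D(c)\ge0$ by \eqref{eq:Lambda}. Let $0\le c\le1+\alpha t$. By \eqref{eq:small} and the monotonicity of $\phi$, the integrand is at least
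\[
\P(1\le Z\le1+2\alpha t)\ge\P(1\le Z\le1+4q)\ge3q\,\P(1\le Z\le7/3)\ge0.4\,q ,
\]
where we used $\P(1\le Z\le2)>0.135$. So the first term in \eqref{eq:gainloss} is at least
\[
\frac{1-\alpha}2\,t\cdot0.4\,q\ge\frac{q^4}{1+q^2}.
\]
The subtracted term is at most
\[
\frac{\phi(0)u^4}{12\alpha^3}=\frac{4\phi(0)}{3(1-q^2)^3}\cdot\frac{q^4}{1+q^2}\le0.76\,\frac{q^4}{1+q^2}.
\]
Hence $D(c)\ge0$, and \eqref{eq:two} is proved.

\medskip\noindent\emph{Sharpness.}
Suppose that \eqref{eq:two} holds with a constant $\kappa'$. Testing it with $|y|$ at $\alpha=0$ gives $\kappa'\le\gamma$. Testing it with $e^{xy}$ and expanding at $u=0$ gives $\kappa'^2x^2\le x^2+tx\tanh(tx)$. Letting $x\to\infty$ yields $\kappa'\le1$.
\end{proof}

\section{Two auxiliary estimates}\label{app:aux}

We use the following theorem of Rio \cite[Theorem 4.1]{Rio}. If $\zeta_i$ are independent and centered, with total variance $\tau^2>0$, then there is a coupling with
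\begin{equation}\label{eq:rio}
\Big\|\sum_i\zeta_i-\tau Z\Big\|_2\le\frac C\tau\Big(\sum_i\E\zeta_i^4\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{le:approx}
For every $w\in\R^{KM}$, the field $w\cdot\eta$ can be coupled with a symmetric variable $\tilde h$ such that
\[
\|w\cdot\eta-\tilde h\|_2\le CM^{-1/4}\sqrt{pR}\,|w|,\qquad\tilde h\cx\frac s\kappa\sum_\mu b_\mu|w_\mu|X_\mu .
\]
If $w\in\Sy$, one can take $\tilde h$ with the law of $s\sum_\mu b_\mu|w_\mu|X_\mu$.
\end{lemma}

\begin{proof}
Consider one block, $Y=\epsilon\sum_ax_a\chi^a$, with $|x|=1$. Let $J$ be the set of indices with $|x_a|>M^{-1/4}$, so that $|J|\le\sqrt M$. Let $\alpha^2=\sum_{a\notin J}x_a^2$. We split $\sum_a x_a\chi^a$ into four parts.
\begin{itemize}
\item The mean $r\sum_{a\notin J}x_a$ equals $st'$ for some $|t'|\le t\alpha$, because $r\sqrt M=st$.
\item The mean $r\sum_{a\in J}x_a$ has modulus at most $rM^{1/4}\le M^{-1/4}\sqrt R$.
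\item The terms of $\sum_{a\notin J}x_a(\chi^a-r)$ are bounded by $2M^{-1/4}$. By \eqref{eq:rio}, the sum is within $CM^{-1/4}$ of $s\alpha Z$ in $L^2$.
\item For $a\in J$, couple $\chi^a$ with a uniform sign $\epsilon_a$ so that they differ with probability $r/2$. Then $\|\chi^a-r-s\epsilon_a\|_2\le3\sqrt r$. By orthogonality, $\sum_Jx_a(\chi^a-r)$ is within $3\sqrt r\le3M^{-1/4}\sqrt R$ of $s\sum_Jx_a\epsilon_a$.
\end{itemize}
Multiplying by $\epsilon$, we see that $Y$ is within $CM^{-1/4}\sqrt R$ of a variable $\tilde Y$ with the law of
\[
s\Big(t'\epsilon+\alpha Z+\sum_{a\in J}x_a\epsilon_a\Big)\ \cx\ s\Big(\alpha X+\sum_{a\in J}x_a\epsilon_a\Big)\ \cx\ \frac s\kappa X .
\]
The last step is Proposition~\ref{pr:cx}. If $x$ is constant, then $J$ is empty and $|t'|=t$, so $\tilde Y$ has the law of $sX$.

Do this independently for each nonzero block, with $x=w_\mu/|w_\mu|$, and put $\tilde h=\sum_\mu b_\mu|w_\mu|\tilde Y_\mu$. The errors are independent and centered, so their squared norms add.
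\end{proof}

The second estimate shows that a maximizer can lie close to $\Sy$, but outside it, only if some block is nearly unstable. Put
\[
V_\mu=b_\mu\frac{M^2-S_\mu^2}{M(M-1)},\qquad\text{so that}\qquad 0\le V_\mu\le\frac{M}{M-1}\,b_\mu,\quad\E V_\mu=ps^2 .
\]

\begin{lemma}\label{le:local}
If $w=n+v$ maximizes $F$ and $v\ne0$, then $\max_\mu\E[V_\mu\sech^2(n\cdot\eta)]\ge\lambda-C|v|$.
\end{lemma}

\begin{proof}
Given $(b,S)$, the blocks of $\eta$ are independent, and each non-blank block is uniform among the sign vectors with sum $S_\mu$. So $v\cdot\eta$ has conditional mean $0$ and conditional variance $\sum_\mu V_\mu|v_\mu|^2$. Given $\xi$, the terms of $v\cdot\eta=\sum\xi^\mu v_{\mu,a}(\chi^{\mu,a}-r)$ are independent, centered and bounded by $2|v_{\mu,a}|$. Hence $\E|v\cdot\eta|^3\le C|v|^3$. Since $|\ell'''|\le1$, Taylor's formula gives
\[
0\le F(w)-F(n)\le\frac12\sum_\mu|v_\mu|^2\big(\E[V_\mu\sech^2(n\cdot\eta)]-\lambda\big)+C|v|^3 .\qedhere
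\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{pr:var}}\label{app:var}

Let $W$ be $\Sy$ or $\R^{KM}$, of dimension $P\le KM$, and let $x_i$ be the projection of $\eta_i$ on $W$. Then
\[
-\beta\mathcal H=\frac1{2N\lambda}\Big|\sum_i\sigma_ix_i\Big|^2\ge w\cdot\sum_i\sigma_ix_i-\frac{N\lambda}2|w|^2\qquad(w\in W),
\]
which gives $\A_N\ge\A$. For $0<\delta\le1/4$, Gaussian linearization gives
\begin{align*}
\sum_\sigma e^{-\beta\mathcal H}&=\Big(\frac{N\lambda}{2\pi}\Big)^{P/2}\int_W e^{\sum_i\ell(w\cdot x_i)-N\lambda|w|^2/2}\,dw\\
&\le\delta^{-P/2}\exp\sup_w\Big[\sum_i\ell(w\cdot x_i)-(1-\delta)\frac{N\lambda}2|w|^2\Big].
\end{align*}
By symmetrization, it follows that
\[
\A_N\le\frac P{2N}\ln\frac1\delta+\A\Big(\frac\beta{1-2\delta}\Big)+2\,\E\sup_w\Big[\frac1N\sum_i\epsilon_i\ell(w\cdot x_i)-\frac{\delta\lambda}4|w|^2\Big].
\]
The contraction principle \cite[Lemma 5]{MZ} states that $\E\sup_w[c(w)+\sum_i\epsilon_i\ell(f_i(w))]\le\E\sup_w[c(w)+\sum_i\epsilon_if_i(w)]$ for any functions $c,f_i$ and any $1$-Lipschitz $\ell$. So the last term is at most $2\E|x_1|^2/(\delta\lambda N)\le2\beta KM/(\delta N)$. By \eqref{eq:zeroT}, the middle term is at most $\A(\beta)+2\delta\beta$. Take $\delta=\frac14\sqrt{KM/N}$.\qed

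\subsection{Proof of Theorem~\ref{th:parity}(b)}\label{app:parity}

Suppose that $w=n+v$ maximizes $F$ and that $v\ne0$. Put
\[
\Gamma=F(w)-F(n)\ge0,\qquad Q=\frac\lambda2|v|^2>0,\qquad G(x,y)=\frac{\ell(x+y)+\ell(x-y)}2-\ell(x).
\]
As a function of $y$, $G$ is nonnegative, even and convex, and it vanishes at $0$. The field $h=n\cdot\eta$ is a linear function of $S=(S_1,\dots,S_K)$. Averaging the inequalities $F(n\pm ye_\mu)\le F(w)$ gives
\begin{equation}\label{eq:opt}
\E\,G\big(h,\,yS_\mu/\sqrt M\big)\le\Gamma+\frac\lambda2y^2\qquad\text{for all }\mu\text{ and }y .
\end{equation}

\medskip\noindent\emph{Step 1: decoupling $v\cdot\eta$ from $S$.}
Since $M$ is odd, block $\mu$ is blank exactly when $S_\mu=0$. Let $U_{\mu,a}$ be independent and uniform on $[-1,1]$, and independent of $S$. We may realize each non-blank block by putting $+1$ at the positions of the $(M+S_\mu)/2$ largest $U_{\mu,a}$, and $-1$ elsewhere. The order statistics have means $-1+2i/(M+1)$. So, when both signs occur, the conditional mean of $U_{\mu,a}$ at a $+1$ exceeds that at a $-1$ by $M/(M+1)$. Each $v_\mu$ has zero sum, and therefore
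\[
v\cdot\eta=\E[Y\mid\eta],\qquad Y=\frac{2(M+1)}M\,v\cdot U .
\]
The variable $Y$ is symmetric and independent of $S$, and $\E Y^2\le3|v|^2$. On $\{S=0\}$ we have $\eta=0$. Jensen's inequality now gives
\begin{equation}\label{eq:step1}
\Gamma+Q=\E\ell(h+v\cdot\eta)-\E\ell(h)\le\E\big[G(h,Y)1_{S\ne0}\big].
\end{equation}
Call $S\ne0$ \emph{large} if $\max_\mu|S_\mu|\ge4K\sqrt M$, and \emph{small} otherwise.

\medskip\noindent\emph{Step 2: large sums.}
For large $S$, convexity and monotonicity give
\[
G(h,Y)\le\frac1{2K}G(h,2KY)\le\frac1{2K}\sum_\mu G\Big(h,\frac{YS_\mu}{2\sqrt M}\Big).
\]
Applying \eqref{eq:opt} given $Y$, we obtain
\begin{equation}\label{eq:step2}
\E\big[G(h,Y)1_{S\text{ large}}\big]\le\tfrac12\Gamma+\tfrac38Q .
\end{equation}

\medskip\noindent\emph{Step 3: multiples of small sums are more probable.}
Let $\theta=\artanh r$. In a non-blank block, the probability $P_M(k)$ that $S_\mu=k$ is proportional to $\binom M{(M+k)/2}\cosh(\theta k)$. For odd $k\ge1$ with $k+2\le r^2M/2$,
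\[
\frac{P_M(k+2)}{P_M(k)}\ge\frac{M-k}{M+k+2}\cosh2\theta\ge\frac{1-r^2/2}{1+r^2/2}\cdot\frac{1+r^2}{1-r^2}\ge e^{r^2}.
\]
Let $j$ be the least odd integer with $j\ge1+6r^{-2}\ln M$. The hypothesis implies $M>1000$. Hence $j\le7r^{-2}\ln M$, and so $8Kj\le r^2\sqrt M$. If $S$ is small, all entries of $jS$ are thus at most $r^2M/2$ in modulus, and $jS$ has the same support as $S$. It follows that $\P(jS)\ge e^{r^2(j-1)/2}\,\P(S)\ge M^3\,\P(S)$. The map $S\mapsto jS$ is injective and multiplies $h$ by $j$. By \eqref{eq:opt}, for every $y$,
\begin{equation}\label{eq:mult}
\E\big[G(jh,y)1_{S\text{ small}}\big]\le M^{-3}\sum_\mu\E\,G(h,yS_\mu)\le KM^{-3}\Big(\Gamma+\frac\lambda2My^2\Big).
\end{equation}

\medskip\noindent\emph{Step 4: small sums.}
Let $T$ be a standard exponential variable. We claim that, for all $x$ and $y$,
\begin{equation}\label{eq:Gscale}
G(x,y)\le15\min(1,y^2)\,\E\,G\big(jx,\,j(|y|+T+1)\big).
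\end{equation}
Since $\ell''=\sech^2$, we have $G(x,y)=\E(|y|-|x+T'|)_+$, where $T'$ has density $\frac12\sech^2$. If $|y|\le1$, this is at most $2e^2y^2e^{-2|x|}\le15y^2\,\E(T-|x|)_+$. For any $y$ it is at most $\E(|y|+T-|x|)_+$, because $\P(|T'|>z)=1-\tanh z\le e^{-z}$. Finally, $G(x,y)\ge(|y|-|x|-\ln2)_+$, so $(z-|x|)_+\le G(jx,j(z+1))$ for $z\ge0$. This proves \eqref{eq:Gscale}.

Since $\E(2+T)^2=10$, we have $\min(1,y^2)\,\E(|y|+T+1)^2\le10y^2$. Combining \eqref{eq:Gscale} with \eqref{eq:mult}, and using $Kj^2\le M$ and $M>1000$, we get
\begin{equation}\label{eq:step4}
\E\big[G(h,Y)1_{S\text{ small}}\big]\le\frac{15K}{M^3}\,\Gamma+\frac{450Kj^2}{M^2}\,Q\le\tfrac12\Gamma+\tfrac12Q .
\end{equation}
Inequalities \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step4} give $\Gamma+Q\le\Gamma+\frac78Q$, a contradiction.\qed

\subsection{Proof of Theorems~\ref{th:gap} and~\ref{th:rho}}\label{app:gap}

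\begin{proof}[Proof of Theorem~\ref{th:gap}]
Introduce the supervised pressure with Gaussian noise,
\begin{equation}\label{eq:B}
\B(\beta)=\max_{x\in\R^K}\Big\{\E\,\ell\Big(\sum_\mu b_\mu x_\mu X_\mu\Big)-\frac{p(1+t^2)}{2\beta}|x|^2\Big\}.
\end{equation}
Since $R=s^2(1+t^2)$, the penalty equals $\frac\lambda2|n|^2$ when $x=sn$. The arguments for \eqref{eq:radius} and \eqref{eq:zeroT} apply to \eqref{eq:B} without change. For $|x|=1$, Lemma~\ref{le:L1}, followed by concavity and symmetry in $(x_\mu^2)$, gives
\[
\E\Big|\sum_\mu b_\mu x_\mu X_\mu\Big|\le\gamma\,\E\Big(\sum_\mu b_\mu x_\mu^2\Big)^{1/2}\le\gamma\,\E\sqrt{B/K}.
\]
So the analogue of $\En$ is at most $c_\rho\Omega\gamma^2$. Hence
\begin{equation}\label{eq:Bbounds}
\B(\beta)\le\beta c_\rho\Omega\gamma^2+\ln2,\qquad\B(\beta/\kappa^2)-\B(\beta)\le\beta c_\rho\Omega(1-\gamma^2)_+ .
\end{equation}
The function $\ell$ is convex and $1$-Lipschitz. Lemma~\ref{le:approx} and \eqref{eq:radius} therefore give
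\begin{equation}\label{eq:sandwich}
|\A^{\su}-\B(\beta)|\le C\beta M^{-1/4},\qquad\A^{\un}\le\B(\beta/\kappa^2)+C\beta M^{-1/4}.
\end{equation}
Together with \eqref{eq:Bbounds}, this proves the upper bound in \eqref{eq:gap}.

For the lower bound, let $\sigma$ be the first nonzero term of $\eta^{1,1},\dots,\eta^{K,1}$, or $0$ if there is none. Then $\E[\sigma\eta^{\mu,1}]=pd^{\mu-1}$. Since $\E|w\cdot\eta|\ge w\cdot\E[\sigma\eta]$,
\[
\frac{\A^{\un}}\beta\ge\En^{\un}\ge\frac1{2pR}\sum_{\mu=1}^Kp^2d^{2\mu-2}\ge c_\rho\frac{1-d^{2K}}{1+d}.
\]
Now use the first inequalities in \eqref{eq:Bbounds} and \eqref{eq:sandwich}. The value of the limit follows by taking $d=0$ and $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rho}]
Part (b) follows from the lower bound in \eqref{eq:gap}, because $\gamma<1$ and $(1-d^{2K})/((1+d)\Omega)\to1$ as $d\to0$ or $d\to1$.

In part (a) we have $\kappa=1$. Suppose that, along a sequence $M\to\infty$, there are maximizers $w=n+v$ with $v\ne0$. They are bounded by \eqref{eq:radius}. Also $s\to1$, $Mr^2\to t^2$ and $\lambda\to\lambda_\infty=p(1+t^2)/\beta$.

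Take $\tilde h$ from Lemma~\ref{le:approx}, and put $h'=s\sum_\mu b_\mu|w_\mu|X_\mu$, so that $\tilde h\cx h'$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:chain}
\B(\beta)-o(1)\le\E\ell(\tilde h)-\frac\lambda2|w|^2\le\E\ell(h')-\frac\lambda2|w|^2\le\B(\beta).
\end{equation}
The function $D(c)=\E(h'-c)_+-\E(\tilde h-c)_+$ is even and nonnegative, and
\[
\int D(c)\sech^2(c)\,dc=\E\ell(h')-\E\ell(\tilde h)\to0 .
\]
Moreover $D(c)\le\E h'^4/|c|^3$, and $\E h'^4$ is bounded. Hence $\E h'^2-\E\tilde h^2=2\int D\to0$. By \eqref{eq:var} and Lemma~\ref{le:approx}, this difference is $pMr^2|v|^2+o(1)$. So $v\to0$.

Pass to a subsequence along which $(n_\mu)\to x$. By \eqref{eq:chain}, $x$ is a maximizer in \eqref{eq:B}. Put $h_*=\sum_\mu b_\mu x_\mu X_\mu$. Lemma~\ref{le:local} and the central limit theorem give an index $\mu$ with
\begin{equation}\label{eq:unstable}
\E[b_\mu\sech^2h_*]\ge\lambda_\infty .
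\end{equation}
If $x_\mu=0$, the second-order condition in \eqref{eq:B} reads $(1+t^2)\,\E[b_\mu\sech^2h_*]\le\lambda_\infty$, which contradicts \eqref{eq:unstable}. If $x_\mu\ne0$, write $X_\mu=Z_\mu+t\epsilon_\mu$. The first-order condition and Gaussian integration by parts give
\[
\lambda_\infty=\E[b_\mu\sech^2h_*]+\frac t{x_\mu}\,\E[b_\mu\epsilon_\mu\tanh h_*].
\]
The last term is strictly positive because $\tanh$ is strictly increasing. This again contradicts \eqref{eq:unstable}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dil}}\label{app:dil}

\begin{proof}[Proof of (a)]
For $p\le1/3$ and all real $y$,
\begin{equation}\label{eq:cusa}
1-p+p\cos y\ge e^{-py^2/2}.
\end{equation}
By convexity in $p$, it suffices to check this at $p=1/3$. There it follows by integrating the Cusa--Huygens inequality $\sin y/(2+\cos y)\le y/3$ for $y\ge0$. The latter holds because the derivative of its left side is $(1+2\cos y)/(2+\cos y)^2\le1/3$.

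Let $\varphi_\mu$ and $\tau_\mu^2$ be the characteristic function and the variance of $w_\mu\cdot\eta^\mu$, and let $\tau^2=\sum_\mu\tau_\mu^2$. Condition on $\chi$, apply \eqref{eq:cusa}, and then use Jensen's inequality. This gives
\begin{equation}\label{eq:cf}
\varphi_\mu(x)\ge e^{-\tau_\mu^2x^2/2}.
\end{equation}
The Fourier transform of $\sech^2$ yields $\ell(y)=\ln2+\int_0^\infty\frac{1-\cos xy}{x\sinh(\pi x/2)}\,dx$. With \eqref{eq:var}, we obtain the identity
\begin{equation}\label{eq:deficit}
F(w)=f(\tau)-\frac{pMr^2}{2\beta}|v|^2-I(w),
\end{equation}
where
\[
f(\tau)=\E\ell(\tau Z)-\frac{\tau^2}{2\beta},\qquad I(w)=\int_0^\infty\frac{\prod_\mu\varphi_\mu(x)-e^{-\tau^2x^2/2}}{x\sinh(\pi x/2)}\,dx\ge0 .
\]
Thus $\A^{\un}\le\max f$, and this maximum is attained at some $\tau\in[0,\beta]$. For that $\tau$, take the parallel state $n_\mu=\tau/\sqrt{KpR}$. Since $\E S_\mu^4\le CpM^2R^2$, the bound \eqref{eq:rio} gives $\A^{\su}\ge\max f-C\beta/\sqrt{Kp}$. This proves the first claim.

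Now fix $(\beta,d,M,r)$. Suppose that, along a sequence $K\to\infty$, there are maximizers with $v\ne0$. We have just seen that $F(w)\to\max f$. By \eqref{eq:deficit}, $v\to0$ and $I(w)\to0$, and along a subsequence $\tau$ tends to a maximizer $\tau_*$ of $f$. The functions $\prod_\mu\varphi_\mu$ are uniformly Lipschitz, so they converge pointwise to $e^{-\tau_*^2x^2/2}$. That is, $w\cdot\eta$ converges in law to $\tau_*Z$.

By \eqref{eq:cf}, each factor $\varphi_\mu(x)e^{\tau_\mu^2x^2/2}$ then tends to $1$, uniformly in $\mu$. It follows that $\max_\mu|w_\mu|\to0$. Otherwise the largest block would have a nonzero limit point in $\R^M$, and a bounded nonzero variable would be Gaussian. Hence, uniformly in $\mu$,
\[
\E[V_\mu\sech^2(n\cdot\eta)]\to ps^2\,\E\sech^2(\tau_*Z).
\]
Since $f'(\tau)=\tau(\E\sech^2(\tau Z)-1/\beta)$, we have $\E\sech^2(\tau_*Z)\le1/\beta$, also when $\tau_*=0$. So the limit is at most $ps^2/\beta<\lambda$, which contradicts Lemma~\ref{le:local}.
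\end{proof}

\begin{proof}[Proof of (b)]
Give weight $u$ to $\eta^{1,1}$, weight $\sqrt{(1-u^2)/(K-1)}$ to each of $\eta^{2,1},\dots,\eta^{K,1}$, and weight zero to all other examples. Each $\eta^{\mu,1}$ has the law of $\xi^\mu$. So, as $K\to\infty$,
\[
\frac{\E|w\cdot\eta|}{\sqrt p}\to\E\Big|\frac{u\,\xi^1}{\sqrt p}+\sqrt{1-u^2}\,Z\Big|=\gamma_0\Big(1+\frac{u^4}{24}\Big(3-\frac1p\Big)+O_p(u^6)\Big).
\]
Here we used $\E|Z+y|=\gamma_0(1+y^2/2-y^4/24+O(y^6))$, and $O_p$ denotes a bound that depends only on $p$. Since $p>1/3$, a small $u$ gives a constant $c=c(d)>0$ such that
\[
\liminf_{K\to\infty}\En^{\un}\ge\frac{1+c}{\pi R}\ge\frac{1+c}{\pi(1+1/\rho)}.
\]
On the other hand, \eqref{eq:Bbounds} and \eqref{eq:sandwich} give, for every $K$,
\[
\frac{\A^{\su}}\beta\le\frac{\gamma^2}2+\frac{\ln2}\beta+CM^{-1/4}.
\]
The right side tends to $1/\pi$ as $\beta,\rho,M\to\infty$. Since $\A^{\un}/\beta\ge\En^{\un}$, the claim follows.
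\end{proof}

\end{document}
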